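# On the Time Needed to Learn Correlated Distributions of Overlapping Policy Types

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing unfamiliar partners can model each of them by a library of policies, or types, and learn the joint distribution from which the types are drawn. Albrecht and Ramamoorthy (2014) showed that their correlated posterior learns this distribution if the types become deterministic and stop sharing actions. Their result has no rate, and the posterior has size exponential in the number of agents. We give a polynomial-time posterior which converges under their hypothesis, and also for history-dependent types that remain stochastic and overlap forever. We then determine how long learning takes. If the distribution is supported on $k$ unknown joint types and a variance parameter $v$ measures the overlap, the number of rounds grows as $k^{\log_2(1+v)+O(1)}$, and only logarithmically in the number of agents. The exponent is optimal up to an additive absolute constant. In the special case of noisy population recovery with correlation $\mu$, this lowers the sample complexity exponent from $\tilde O(\mu^{-4})$ to $2\log_2(1/\mu)+O(1)$.

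## 1 INTRODUCTION

An autonomous agent often has to work with others whose behaviour it has not seen before. A common remedy is to supply it with candidate policies for each partner, called types, and let it infer from play how often each type occurs. The types of different partners may be correlated. For example, a large team may have a few formations, each of which assigns a role to every member.

Harsanyi-Bellman Ad Hoc Coordination (HBA) maintains a posterior over types and plays a best response to it (Albrecht and Ramamoorthy, 2013). To handle correlation, Albrecht and Ramamoorthy (2014) introduced the *correlated posterior*. Their Theorem 3, which we call the AR theorem, states that it converges to the true type distribution $\Delta$ when the average overlap and the average stochasticity of the types both tend to zero.

Two questions remain. The first is what happens when types continue to share actions, as any two $\epsilon$-greedy policies do. The correlated posterior may then converge to the wrong limit. We define a *pruned posterior* which converges under vanishing overlap alone, and also under permanent overlap if the types are linearly independent often enough (Theorem 2). Its cost is linear in the number $n$ of other players.

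The second question, raised in the conclusion of that paper, is whether there are finite-time error bounds. Undoing the overlap of each player separately gives a variance exponential in $n$. We show that this can be avoided. Suppose that each player has at most $q$ types, that $\Delta$ is supported on at most $k$ joint types, and that its smallest positive mass is $\Delta_{\min}$. Suppose also that the *confusion* of the types (Definition 2) is at most $v$. The number of rounds needed for $\ell_1$ error $\epsilon$ is then bounded as follows, where $\tilde O$ hides logarithmic factors, including all dependence on $n$.

- The pruned posterior needs $\tilde O\big((qk)^{\log_2(1+v)+9}/\min(\epsilon,\Delta_{\min})^2\big)$ rounds (Theorem 3).
- A computationally more expensive rule needs $\tilde O\big((2k)^{\log_2(1+v)+11}/\epsilon^2\big)$ rounds, however small $\Delta_{\min}$ is (Theorem 4).
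- For every history-independent library of two types with confusion $v$, every rule needs $k^{\log_2(1+2v)}/(18\epsilon^2)$ rounds, when $2\le k\le 2^n$ is a power of two (Theorem 5).

The upper bounds rest on a new inequality for sparse mixtures of product distributions (Theorem 1).

## 2 RELATED WORK

Albrecht, Crandall and Ramamoorthy (2016) give an extended account of HBA and its posteriors. Since action probabilities are linear in $\Delta$, consistency under overlap can also be approached through stochastic regression (Lai and Wei, 1982). That approach has one unknown for each of up to $q^n$ joint types.

The closest quantitative results concern *population recovery* (Dvir et al., 2012; Wigderson and Yehudayoff, 2016). In its noisy version, a string is drawn from an unknown distribution on $k$ points of $\{0,1\}^n$, and each bit is flipped independently with probability $(1-\mu)/2$. This is our problem with two actions and two symmetric, history-independent types per player. The best sample bounds that we know of have the following exponents of $k$.

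| Work | Exponent of $k$ |
|---|---|
| Wigderson and Yehudayoff (2016) | $O(\log k+\log(1/\mu))$ |
| Lovett and Zhang (2015) | $O(\log\log k+\log(1/\mu))$ |
| De, Saks and Tang (2016) | $\tilde O(\mu^{-4})$ |
| This paper, upper and lower bound | $2\log_2(1/\mu)+O(1)$ |

De, Saks and Tang also state a polynomial running time for fixed $\mu$. Our sample bound has no restriction on the masses, but our polynomial-time guarantee depends on $\Delta_{\min}$.

Without a bound on the support, recovery from erasures takes polynomial time (Moitra and Saks, 2013), whereas recovery from bit flips needs $\exp(\Omega(n^{1/3}))$ samples (Polyanskiy, Suresh and Wu, 2017; De, O'Donnell and Servedio, 2020).

Several of our tools are borrowed. Extending and pruning prefixes comes from Dvir et al. (2012), and suppressing distant strings with a filter event comes from Lovett and Zhang (2015). Lemma 1 uses a familiar style of induction on the cube, as in Kane and Tao (2017). Lemma 2(i) is a discrete analogue of known inequalities for Wick products (Da Pelo, Lanconelli and Stan, 2011). Lemma 4 uses the standard Hellinger analysis of likelihoods (Wong and Shen, 1995). The new step is to interpolate exactly on the whole support, using a sharp eigenvalue bound, and to cancel the growth of the interpolant against the decay of the filter.

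## 3 PRELIMINARIES

### 3.1 MODEL

We use the model of Albrecht and Ramamoorthy (2014), numbering our own player $0$.

**Definition 1.** A *stochastic Bayesian game* has a discrete state space, a transition function $T$, and players $0,\dots,n$ with action sets $A_j$ and payoffs $u_j$. Each player $j\ge1$ has a type space $\Theta_j$, and $\Delta$ is a distribution on $\Theta=\Theta_1\times\dots\times\Theta_n$. After the history $H^t=\langle s^0,a^0,\dots,s^t\rangle$:

1. A joint type $\theta^t$ is drawn from $\Delta$, independently of the past.
2. The players act independently, player $j\ge1$ choosing $a_j^t$ with probability $\pi_j(H^t,a_j^t,\theta_j^t)$.
3. The next state is drawn from $T(s^t,a^t,\cdot)$.

If there are terminal states, statements about time $t$ refer to plays that last until $t$, and limits refer to infinite plays.

For $J\subseteq\{1,\dots,n\}$, let $\Theta_J$ and $A_J$ be the corresponding products and $\Delta_J$ the marginal of $\Delta$. For $\theta\in\Theta_J$ and distributions $b,c$ on $\Theta_J$, put

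$$\pi(H,a_J,\theta)=\prod_{j\in J}\pi_j(H,a_j,\theta_j),\qquad p_b(a_J|H)=\sum_\theta b(\theta)\,\pi(H,a_J,\theta),$$

$$L_t(b)=\prod_{\tau<t}p_b(a_J^\tau|H^\tau),\qquad D_H(b,c)=1-\sum_{a_J}\sqrt{p_b(a_J|H)\,p_c(a_J|H)}.$$

Given the full history $H^\tau$, the actions $a_J^\tau$ have law $p_{\Delta_J}(\cdot|H^\tau)$. We write $[\cdot]$ for an indicator and $1{:}j$ for $\{1,\dots,j\}$.

### 3.2 ASSUMPTIONS

**Assumption 1.** Player $0$ observes states and actions, but not types. Its strategy is an arbitrary, possibly randomised, function of the history.

**Assumption 2.** The action sets are finite and $|\Theta_j|\le q$, where $q\ge2$. The libraries $\Theta_j$ and the policies $\pi_j$ are known. Neither $\Delta$ nor its support is known.

As in the AR theorem, the libraries contain the true types and may contain others.

### 3.3 ALGORITHM

Given the posterior $b=\Pr(\cdot|H^t)$, HBA chooses an action maximising $E_b(H^t,\cdot)$. For a history $H$ ending in state $s$,

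$$E_b(H,a_0)=\sum_{a_{1:n},\,s'}p_b(a_{1:n}|H)\,T(s,a,s')\Big[u_0(s,a)+\gamma\max_{a_0'}E_b(\langle H,a,s'\rangle,a_0')\Big].$$

If $\gamma<1$ and $|u_0|\le U$, subtracting two such recursions gives $|E_b-E_\Delta|\le U\|b-\Delta\|_1/(1-\gamma)^2$. We therefore measure error in $\ell_1$.

The correlated posterior with a uniform prior is $\Pr(\theta|H^t)\propto\sum_{\tau<t}\pi(H^\tau,a_{1:n}^\tau,\theta)$. The AR theorem requires that the types become deterministic on average and that, for every $j$, the *average overlap*

$$\mathrm{AO}_j(H^t)=\frac1{t\,|\Theta_j|}\sum_{\tau<t}[\text{round }\tau\text{ is unclear for }j]\sum_{\theta_j}\pi_j(H^\tau,a_j^\tau,\theta_j)$$

tends to zero. Here a round is *unclear for $j$* if at least two types of $j$ give the observed action positive probability.

## 4 SEPARATING OVERLAPPING TYPES

This section concerns a single round. We show that type distributions with small supports which are far apart produce distinguishable action distributions, whatever the number of players.

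### 4.1 CONFUSION

**Definition 2.** A *score* for type $\theta_j$ at history $H$ is a function $z:A_j\to\mathbb R$ such that

$$\sum_{a_j}\pi_j(H,a_j,\theta_j')\,z(a_j)=[\theta_j'\ne\theta_j]\qquad\text{for all }\theta_j'\in\Theta_j.$$

The *confusion* $v(H)$ is the least $v$ such that every type of every player has a score whose variance is at most $v$ under each type of that player. It is infinite if some type has no score.

The confusion is finite exactly when the action distributions of each player's types are linearly independent at $H$. It is zero when they have disjoint supports.

**Example 1.** A player has two types and two actions. The types prefer different actions and play their preferred action with probability $3/4$. If $\Delta=(1,0)$, the average overlap is always $1/2$, and the correlated posterior converges to $(5/8,3/8)$. However, each type has a score, equal to $-1/2$ on its preferred action and $3/2$ on the other. The confusion is $3/4$.

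### 4.2 INTERPOLATION ON SMALL SETS

Scores turn actions into unbiased estimates of bits. We therefore look for a polynomial in these estimates which recognises one bit string within a small set. Write $|x|$ for Hamming weight and $|x-y|$ for Hamming distance.

**Lemma 1.** Let $1/2\le\rho<1$ and $\lambda=\log_2\frac1{1-\rho}$. If $g:\{0,1\}^d\to\mathbb R$ is nonzero at no more than $m$ points, then

$$Q(g):=\sum_{x,y}g(x)g(y)\rho^{|x-y|}\ \ge\ m^{-\lambda}\|g\|_2^2.$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $g_0,g_1$ be the restrictions of $g$ to the two values of the last coordinate, with support sizes $m_0,m_1$. If either size is zero, the induction hypothesis applies directly. Otherwise we may take $m=m_0+m_1$. Expanding the quadratic form gives

$$Q(g)=\rho\,Q(g_0+g_1)+(1-\rho)\,Q(g_0)+(1-\rho)\,Q(g_1).$$

The support of $g_0+g_1$ has at most $m$ points. With $B_i=(m/m_i)^\lambda-1$, the induction hypothesis yields

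$$m^\lambda Q(g)\ge\|g\|_2^2+2\rho\langle g_0,g_1\rangle+(1-\rho)\big(B_0\|g_0\|_2^2+B_1\|g_1\|_2^2\big).$$

It thus suffices to prove $\sqrt{B_0B_1}\ge\rho/(1-\rho)=2^\lambda-1$. With $r=m_1/m_0$,

$$B_0=\lambda r\int_0^1(1+\xi r)^{\lambda-1}d\xi,\qquad B_1=\frac\lambda r\int_0^1(1+\xi/r)^{\lambda-1}d\xi.$$

Since $\lambda\ge1$ and $(1+\xi r)(1+\xi/r)\ge(1+\xi)^2$, the Cauchy–Schwarz inequality gives

$$\sqrt{B_0B_1}\ge\lambda\int_0^1(1+\xi)^{\lambda-1}d\xi=2^\lambda-1.\qquad\square$$

The parity function on a subcube attains equality in Lemma 1.

From now on we identify a function $h$ on $\{0,1\}^d$ with its multilinear extension to $\mathbb R^d$. Products of functions are formed on the cube and then extended.

**Definition 3.** Fix $x\in\{0,1\}^d$. Let $e_j(y)=[y_j\ne x_j]$ on the cube, and expand $h=\sum_S h_S\prod_{j\in S}e_j$. For $\omega\ge0$, define

$$\|h\|_{x,\omega}^2=\sum_S\omega^{|S|}h_S^2.$$

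The extension of $e_j$ is $\pm(y_j-x_j)$. Hence, if $Z_1,\dots,Z_d$ are independent with means $x_j$ and variances at most $\omega$, then

$$\mathbb E\,h(Z)=h(x),\qquad \mathbb E\,h(Z)^2\le\|h\|_{x,\omega}^2,\tag{1}$$

with equality when all variances equal $\omega$.

For a given $v\ge0$, put

$$v_1=2v+1,\qquad v_2=9v_1+1,\qquad \beta=\Big(1+\frac1{4v_1}\Big)^{-1/2}.$$

**Lemma 2.** For all functions $\psi,\phi$ on the cube and all $x\in\{0,1\}^d$:

(i) $\|\psi\phi\|_{x,v}\le\|\psi\|_{x,v_1}\|\phi\|_{x,v_1}$.

(ii) $\|\psi\|_{x,v_1}^2\le\beta^{-|x|}\|\psi\|_{0,v_2}^2$.

*Proof.* Each squared norm is a tensor product of quadratic forms, one per coordinate. Inequalities between positive semidefinite forms are preserved by tensor products, so it suffices to bound the relevant linear map in one coordinate.

(i) Since $e^2=e$, multiplication sends the tensor with coefficients $c_{00},c_{01},c_{10},c_{11}$ in the basis $\{1,e\}\otimes\{1,e\}$ to $c_{00}+(c_{01}+c_{10}+c_{11})e$. By Cauchy–Schwarz,

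$$v(c_{01}+c_{10}+c_{11})^2\le v\Big(\frac2{v_1}+\frac1{v_1^2}\Big)\big(v_1c_{01}^2+v_1c_{10}^2+v_1^2c_{11}^2\big).$$

The prefactor equals $(4v^2+3v)/(2v+1)^2\le1$. Multiplication is therefore a contraction, and we apply its $d$-fold tensor product to $\psi\otimes\phi$.

(ii) Consider the function $c_0+c_1y$ of one coordinate. If $x_j=0$, its squared norm does not increase, because $v_1\le v_2$. If $x_j=1$, put $\zeta=1+1/(8v_1+1)$. Then

$$(c_0+c_1)^2+v_1c_1^2\le\zeta\big(c_0^2+(8v_1+1)c_1^2\big)+v_1c_1^2\le\zeta\,(c_0^2+v_2c_1^2).$$

Finally, $(1+\frac1{2s+1})^2\le1+\frac1s$ for all $s>0$, and $s=4v_1$ gives $\zeta\le1/\beta$. $\square$

**Lemma 3.** Let $0\in Y\subseteq\{0,1\}^d$ and $|Y|\le m$. There is a multilinear $h$ such that, for every $x\in Y$,

$$h(x)=[x=0],\qquad\|h\|_{x,v}^2\le6\,m^{6+\log_2(1+v)}.$$

*Proof.* We construct an interpolant $\psi$ and a filter $\phi$, and multiply them.

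*The interpolant.* Let $K_y(x)=\prod_j(1+x_jy_j/v_2)$. In the inner product belonging to $\|\cdot\|_{0,v_2}$, we have $\langle f,K_y\rangle=f(y)$ for every $f$. With $\rho=(1+1/v_2)^{-1/2}\ge1/2$, the Gram matrix of $(K_y)_{y\in Y}$ is

$$G_{xy}=\rho^{-|x|}\,\rho^{|x-y|}\,\rho^{-|y|}.$$

The outer factors are at least one, so by Lemma 1 every eigenvalue of $G$ is at least $m^{-\lambda}$. Here

$$2^\lambda=\frac1{1-\rho}\le2(v_2+1)\le36(1+v).$$

The function $\psi=\sum_{y\in Y}(G^{-1})_{y0}K_y$ equals $[x=0]$ on $Y$, and $\|\psi\|_{0,v_2}^2=(G^{-1})_{00}\le m^\lambda$. By Lemma 2(ii),

$$\|\psi\|_{x,v_1}^2\le m^\lambda\beta^{-|x|}.\tag{2}$$

*The filter.* Choose $r>0$ with $r(1+r)=v_1$. Let $W_x$ be the product distribution on $\{-r,1+r\}^d$ with mean $x$. Each coordinate has variance $v_1$, and its two probabilities are $r/(1+2r)$ and $(1+r)/(1+2r)$. As $(1+2r)^2=1+4v_1$, we have

$$\sum_z\sqrt{W_x(z)W_0(z)}=\beta^{|x|}.$$

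Let $R$ be the set of $z$ such that $W_x(z)\le2mW_0(z)$ for all $x\in Y$. Markov's inequality and a union bound give $W_0(R)\ge1/2$. Let $\phi$ be the multilinear polynomial which agrees with the indicator of $R$ on $\{-r,1+r\}^d$. By (1), $\phi(0)=W_0(R)\ge1/2$, and for $x\in Y$,

$$\|\phi\|_{x,v_1}^2=W_x(R)\le\sum_z\sqrt{2m\,W_x(z)W_0(z)}=\sqrt{2m}\,\beta^{|x|}.\tag{3}$$

*The product.* The function $h=\psi\phi/\phi(0)$ equals $[x=0]$ on $Y$. The powers of $\beta$ in (2) and (3) cancel, so Lemma 2(i) gives $\|h\|_{x,v}^2\le4\sqrt{2m}\,m^\lambda$. The claim follows from $4\sqrt2<6$ and $\frac12+\log_236<6$. $\square$

### 4.3 SEPARATION GUARANTEE

**Theorem 1.** Let $v(H)\le v<\infty$, let $C\subseteq\Theta_J$ have at most $m$ elements, and put $\kappa=6m^{8+\log_2(1+v)}$.

(i) For every $f:C\to[-1,1]$ there is $F:A_J\to\mathbb R$ which, under $\pi(H,\cdot,\theta)$ for each $\theta\in C$, has mean $f(\theta)$ and second moment at most $\kappa$.

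(ii) All distributions $b,c$ on $C$ satisfy $\|b-c\|_1^2\le8\kappa\,D_H(b,c)$.

*Proof.* (i) Fix $\theta^*\in C$ and encode each $\theta\in C$ by the bits $x_j=[\theta_j\ne\theta_j^*]$, $j\in J$. Only $\theta^*$ is encoded by $0$. Apply Lemma 3 to the set of codes to obtain $h$. Let $z_j$ be a score for $\theta_j^*$ with variances at most $v$, and define

$$F_{\theta^*}(a_J)=h\big((z_j(a_j))_{j\in J}\big).$$

Under $\theta\in C$, the scores are independent with means $x_j$. By (1), $F_{\theta^*}$ has mean $[\theta=\theta^*]$ and second moment at most $\kappa/m^2$. Take $F=\sum_{\theta^*}f(\theta^*)F_{\theta^*}$ and use the triangle inequality in $L^2$.

(ii) Apply (i) to the sign of $b-c$. By Cauchy–Schwarz,

$$\|b-c\|_1=\sum_{a_J}F\,(p_b-p_c)\le\big\|\sqrt{p_b}-\sqrt{p_c}\big\|_2\,\big\|F(\sqrt{p_b}+\sqrt{p_c})\big\|_2\le\sqrt{2D_H(b,c)}\cdot2\sqrt\kappa.\qquad\square$$

The functions $F$ are needed only for the analysis. Our posterior never computes them.

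## 5 LEARNING THE TYPE DISTRIBUTION

### 5.1 PRUNED POSTERIOR

Call a distribution $b$ on $C\subseteq\Theta_J$ a *near-maximiser on $C$* if $L_t(b)\ge e^{-1}L_t(c)$ for every distribution $c$ on $C$.

**Definition 4.** Let $\alpha_t\in(0,1]$ be a threshold, which may depend on $H^t$. Let $X_0$ contain only the empty tuple. For $j=1,\dots,n$:

1. Compute a near-maximiser $b_j$ on $C_j=X_{j-1}\times\Theta_j$, using the actions of players $1,\dots,j$.
2. Put $X_j=\{\theta\in C_j:b_j(\theta)>\alpha_t/2\}$. If this set is empty, retain one element of $C_j$.

The *pruned posterior* is $\Pr(\cdot|H^t)=b_n$.

Each $C_j$ has at most $M=2q/\alpha_t$ elements. Step 1 can be performed by the classical iteration of Cover (1984) and Csiszár and Tusnády (1984), whose guarantee we recall. Abbreviate $w_\tau(\theta)=\pi(H^\tau,a_{1:j}^\tau,\theta)$ and $p_b^\tau=\sum_\theta b(\theta)w_\tau(\theta)$. If $L_t$ vanishes identically, any distribution qualifies. Otherwise start from the uniform distribution and repeat

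$$b^+(\theta)=b(\theta)\,\frac1t\sum_{\tau<t}\frac{w_\tau(\theta)}{p_b^\tau}.$$

A maximiser $c$ satisfies $\frac1t\sum_\tau w_\tau(\theta)/p_c^\tau=1$ whenever $c(\theta)>0$. Jensen's inequality with these weights gives

$$\sum_\theta c(\theta)\ln\frac{b^+(\theta)}{b(\theta)}\ge\frac1t\ln\frac{L_t(c)}{L_t(b)}.$$

Over successive iterations, the left side telescopes to at most $\ln M$. The best of the first $\lceil t\ln M\rceil$ iterates is therefore a near-maximiser. The posterior thus costs $O(nt^2M\log M)$ arithmetic operations and at most $nqt$ evaluations of types. The correlated posterior, by comparison, has up to $q^n$ entries.

### 5.2 CONVERGENCE

**Definition 5.** For an integer $m\ge2$ and $\delta\in(0,1)$, the *effective number of rounds* and the *error radius* are

$$N_t(m)=\sum_{\tau<t}m^{-\log_2(1+v(H^\tau))},\qquad \varepsilon_t(m,\delta)=13\sqrt{\frac{m^9\ln(2mt/\delta)}{N_t(m)}}.$$

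Rounds with infinite confusion contribute zero to $N_t(m)$, and the radius is infinite if $N_t(m)=0$.

Both quantities can be computed from the observed history.

**Lemma 4.** Fix $J$ and a set $C$ with $\operatorname{supp}\Delta_J\subseteq C\subseteq\Theta_J$ and $|C|\le m$. With probability at least $1-\delta$, for all $t\ge1$, every distribution $b$ on $C$ with $L_t(b)\ge e^{-1}L_t(\Delta_J)$ satisfies $\|b-\Delta_J\|_1\le\varepsilon_t(m,\delta)$.

*Proof.* For a fixed distribution $c$ on $C$, write $D_\tau=D_{H^\tau}(c,\Delta_J)$. The process

$$\sqrt{L_t(c)/L_t(\Delta_J)}\;\exp\Big(\sum_{\tau<t}D_\tau\Big),$$

stopped if the game ends, is a nonnegative supermartingale starting at one. Indeed, its next factor has conditional mean $(1-D_\tau)e^{D_\tau}\le1$.

Let $\mathcal G_t$ consist of the normalisations of the nonzero vectors on $C$ with entries in $\{0,\frac1{mt},\frac2{mt},\dots,1\}$. Then $|\mathcal G_t|\le(mt+1)^m$. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $t$ and all $c\in\mathcal G_t$,

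$$\frac12\ln\frac{L_t(c)}{L_t(\Delta_J)}+\sum_{\tau<t}D_\tau\le\ln\frac{(mt+1)^m\,t(t+1)}\delta.\tag{4}$$

Given $b$, round its entries up to multiples of $1/(mt)$ and normalise. This gives $c\in\mathcal G_t$ with $c\ge b/(1+1/t)$ entrywise and $\|c-b\|_1\le2/t$. In particular, $L_t(c)\ge e^{-1}L_t(b)\ge e^{-2}L_t(\Delta_J)$. Now (4) implies

$$\sum_{\tau<t}D_\tau\le3m\ln(2mt/\delta).$$

Applying Theorem 1(ii) in each round of finite confusion, we obtain

$$N_t(m)\,\|c-\Delta_J\|_1^2\le48m^8\sum_{\tau<t}D_\tau\le144\,m^9\ln(2mt/\delta).$$

Thus $\|c-\Delta_J\|_1\le\frac{12}{13}\varepsilon_t(m,\delta)$. Since $N_t(m)\le t$, we also have $2/t\le\frac1{13}\varepsilon_t(m,\delta)$. $\square$

We can now obtain the conclusion of the AR theorem under weaker hypotheses. No sparsity is assumed.

**Theorem 2.** Let $\Delta$ be any type distribution, and use the pruned posterior with $\alpha_t\to0$. Then $\Pr(\cdot|H^t)\to\Delta$ almost surely on each of the following events:

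(i) $\mathrm{AO}_j(H^t)\to0$ for every $j$.

(ii) $N_t(m)/\ln t\to\infty$, where $m=\max(2,|\Theta|)$.

*Proof.* We claim that, for each $J=1{:}j$ and each of the finitely many sets $C$ with $\operatorname{supp}\Delta_J\subseteq C\subseteq\Theta_J$, every sequence of near-maximisers on $C$ converges to $\Delta_J$. The theorem then follows by induction on $j$. If $X_{j-1}$ eventually contains $\operatorname{supp}\Delta_{1:j-1}$, then $C_j$ is eventually such a set. Hence $b_j\to\Delta_{1:j}$, and $X_j$ eventually contains $\operatorname{supp}\Delta_{1:j}$.

On event (ii), the claim follows from Lemma 4, since $\varepsilon_t(m,\delta)\to0$ for every $\delta>0$.

Consider event (i), and fix a player $l$ and a rational $\xi\in(0,1)$. In each round, the conditional probability that the drawn type of $l$ plays an action to which it assigns probability below $\xi$ is at most $|A_l|\xi$. By the strong law for bounded martingale differences, such rounds almost surely have upper density at most $|A_l|\xi$. Every other round that is unclear for $l$ adds at least $\xi/|\Theta_l|$ to $t\,\mathrm{AO}_l(H^t)$. Letting $\xi\to0$ shows that only $o(t)$ of the first $t$ rounds are unclear for some player.

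In each remaining round, only the drawn element of $\Theta_J$ gives the observed actions positive probability. Let $n_t(\theta)$ count these rounds with draw $\theta$. The draws are independent, so $n_t(\theta)/t\to\Delta_J(\theta)$ almost surely on event (i).

Divide the $\tau$-th factor of $L_t(b)$ by $\max_{\theta\in C}\pi(H^\tau,a_J^\tau,\theta)$, which is positive and does not depend on $b$. A round counted by $n_t(\theta)$ then contributes $b(\theta)$, and any other round contributes between $\min_Cb$ and $1$. Compare a near-maximiser $b^t$ with $(1-\xi)\Delta_J+\xi\,\mathrm{Unif}(C)$. This gives

$$\liminf_{t\to\infty}\sum_{\theta\in\operatorname{supp}\Delta_J}\frac{n_t(\theta)}t\ln\frac{b^t(\theta)}{\Delta_J(\theta)}\ge\ln(1-\xi).$$

As $\xi$ is arbitrary, every limit point $b$ of $(b^t)$ has $\mathrm{KL}(\Delta_J\|b)\le0$, and so equals $\Delta_J$. $\square$

Part (i) removes the stochasticity condition of the AR theorem. Part (ii) covers Example 1. It also covers games in which the confusion is bounded in only $(\ln t)^2$ of the first $t$ rounds and all types coincide in the others.

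### 5.3 FINITE-TIME GUARANTEES

**Theorem 3.** Suppose $|\operatorname{supp}\Delta|\le k$, and write $\varepsilon_t=\varepsilon_t(qk,\delta/n)$. With probability at least $1-\delta$, at every time $t$ with $2\varepsilon_t<\alpha_t\le\Delta_{\min}$, the pruned posterior satisfies

$$X_n=\operatorname{supp}\Delta,\qquad\|\Pr(\cdot|H^t)-\Delta\|_1\le\varepsilon_t.$$

*Proof.* Apply Lemma 4, with failure probability $\delta/n$, to each of the $n$ deterministic sets $\operatorname{supp}\Delta_{1:j-1}\times\Theta_j$. Each has at most $qk$ elements. Suppose all $n$ conclusions hold, and let $t$ be as in the statement.

Assume inductively that $X_{j-1}=\operatorname{supp}\Delta_{1:j-1}$, which is true for $j=1$. Then $C_j$ is the $j$-th deterministic set, so $\|b_j-\Delta_{1:j}\|_1\le\varepsilon_t<\alpha_t/2$. Every positive mass of $\Delta_{1:j}$ is at least $\Delta_{\min}\ge\alpha_t$. Hence $b_j$ exceeds $\alpha_t/2$ exactly on $\operatorname{supp}\Delta_{1:j}$, which completes the induction. $\square$

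A user who knows the bound $k$ can take $\alpha_t=\min(1,3\varepsilon_t)$. The guarantee then applies whenever $3\varepsilon_t\le\Delta_{\min}$, and the cost is polynomial because $1/\alpha_t\le\sqrt t$. If the confusion never exceeds $v$, then

$$N_t(m)\ge t\,m^{-\log_2(1+v)},\tag{5}$$

which gives the first bound of Section 1.

The dependence on $\Delta_{\min}$ is caused by pruning, and more computation removes it.

**Theorem 4.** For every $k$ there is an estimate $\hat\Delta_t$, computed from $H^t$, with the following property. If $|\operatorname{supp}\Delta|\le k$, then with probability at least $1-\delta$, for all $t\ge1$,

$$\|\hat\Delta_t-\Delta\|_1\le2\,\varepsilon_t\big(2k,\ \delta\,(nq)^{-2k^2}\big).$$

*Proof.* Call a distribution sparse if its support has at most $k$ points. For each $J$ of size $\min(n,2k)$, let $b^J$ maximise $L_t$ over sparse distributions on $\Theta_J$. Let $\hat\Delta_t$ minimise $\max_J\|c_J-b^J\|_1$ over sparse distributions $c$ on $\Theta$. These extrema exist by compactness.

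There are at most $n^{2k}q^{2k^2}\le(nq)^{2k^2}$ pairs $(J,Y)$ with $Y\subseteq\Theta_J$ and $1\le|Y|\le k$. Apply Lemma 4 to $Y\cup\operatorname{supp}\Delta_J$ for each pair. With probability at least $1-\delta$, we get $\|b^J-\Delta_J\|_1\le\varepsilon$ for all $J$ and $t$, where $\varepsilon=\varepsilon_t(2k,\delta(nq)^{-2k^2})$. Since $\Delta$ competes in the minimisation, $\|(\hat\Delta_t)_J-\Delta_J\|_1\le2\varepsilon$ for every $J$.

The supports of $\hat\Delta_t$ and $\Delta$ together contain at most $2k$ tuples. These can be distinguished by at most $2k-1$ coordinates: repeatedly add a coordinate which splits a class of tuples not yet distinguished. For a set $J$ containing these coordinates, marginalisation preserves $\|\hat\Delta_t-\Delta\|_1$. $\square$

Together with (5), this gives the second bound of Section 1.

### 5.4 OPTIMALITY OF THE EXPONENT

The term $\log_2(1+v)$ is needed for every library of two history-independent types.

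**Theorem 5.** Let $\pi^0\ne\pi^1$ be any two action distributions. Consider the single-state game in which each of $n$ players has two types, playing $\pi^0$ and $\pi^1$, and let $v$ be its confusion. Let $k=2^d$ with $1\le d\le n$, and let $0<\epsilon\le1$. Suppose that, for every $\Delta$ with $|\operatorname{supp}\Delta|\le k$, a given rule has $\ell_1$ error below $\epsilon$ after $t$ rounds with probability at least $2/3$. Then

$$t\ge\frac{k^{\log_2(1+2v)}}{18\,\epsilon^2}.$$

*Proof.* Discard actions that neither type plays, and put

$$P=\frac{\pi^1+\pi^0}2,\qquad B=\frac{\pi^1-\pi^0}2,\qquad\eta=\sum_a\frac{B(a)^2}{P(a)}\in(0,1].$$

The function $z=\frac12(1+\frac B{\eta P})$ is a score for type $0$, and $1-z$ is a score for type $1$. The variances of $z$ under the two types sum to $(1/\eta-1)/2$. Hence $1/\eta\ge1+2v$.

Give type $0$ to all players after the first $d$. On the first $d$ players, define

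$$\Delta_\pm(x)=2^{-d}\Big(1\pm\epsilon\prod_{j\le d}(2x_j-1)\Big).$$

These distributions have at most $k$ support points and are at distance $2\epsilon$. The rule therefore distinguishes them, so the two laws of $H^t$ have total variation distance at least $1/3$.

Only the actions of the first $d$ players carry information. They are independent across rounds, with law $P^{\otimes d}\pm\epsilon B^{\otimes d}$. The Hellinger affinity in one round is

$$\sum P^{\otimes d}\sqrt{1-\epsilon^2\big(B^{\otimes d}/P^{\otimes d}\big)^2}\ \ge\ 1-\epsilon^2\eta^d.$$

Affinities multiply across rounds, and squared total variation is at most one minus the squared affinity. Thus

$$\frac19\le1-(1-\epsilon^2\eta^d)^{2t}\le2t\epsilon^2\eta^d\le\frac{2t\epsilon^2}{(1+2v)^d}.\qquad\square$$

**Corollary 1.** In noisy population recovery with correlation $\mu\in(0,1]$ and support size at most $k$,

$$\tilde O\big((2k)^{2\log_2(1/\mu)+11}/\epsilon^2\big)$$

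samples suffice for $\ell_1$ error below $\epsilon\le1$ with probability $2/3$. If $2\le k\le2^n$ is a power of two, then $k^{2\log_2(1/\mu)}/(18\epsilon^2)$ samples are necessary.

*Proof.* The confusion is $v=(\mu^{-2}-1)/4$, so $1+v\le\mu^{-2}$, and the upper bound follows from Theorem 4 and (5). For the lower bound, $\eta=\mu^2$ in the proof of Theorem 5. $\square$

## 6 CONCLUSION

The AR theorem guarantees that a correlated type distribution is learned once the actions reveal the types. We have shown that it can also be learned when the actions never reveal them, by a posterior whose cost is linear in the number of players. The number of rounds is polynomial in the size of the support, with exponent $\log_2(1+v)$ up to an additive constant. The upper bounds allow arbitrary history dependence in the types and in the learner's own play, and the lower bound shows that the exponent is already necessary without it.

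Three questions remain open. We do not know whether the bound of Theorem 4 can be attained in polynomial time when $\Delta$ has arbitrarily small masses. We have not optimised the additive constants in the exponent. Finally, our finite-time bounds take no credit for rounds in which some player's types are linearly dependent, although such rounds can be informative in combination.
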